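# A Short Proof of the Optimality of Incremental Sampling in Trigonometric Polynomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In incremental active learning, each new sample point is chosen to make the generalization error as small as possible. Sugiyama and Ogawa proved that, for trigonometric polynomial models, running through a sequence of shifted regular grids is optimal at every step of their two-stage sampling scheme. In this paper, we derive their theorem from one application of the inequality between the arithmetic and harmonic means. The argument covers both stages at once and uses no formula for updating an inverse. We also give a short, independent proof of their expressions for the change in variance in arbitrary models, allowing correlated and singular noise.

## Keywords

Active learning, projection learning, A-optimal design, frame completion, trigonometric polynomial space.

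## 1 Introduction

Supervised learning estimates an unknown function from noisy values at finitely many points. Sometimes these points are imposed on the learner, and sometimes the learner may choose them. Choosing them well is the subject of *active learning*, known in statistics as *optimal experimental design* (Fedorov, 1972). A choice is *globally* optimal if no other set of the same size does better, and *greedy* optimal if each point is the best continuation of its predecessors.

For trigonometric polynomial models, Sugiyama and Ogawa (2000b) characterized the globally optimal choices. The corresponding fact in frame theory is that tight frames minimize the mean squared error among frames of unit vectors (Goyal, Vetterli, & Thao, 1998). The principle behind both results is that positive numbers with a given sum have the smallest sum of reciprocals when they are equal.

The greedy problem was treated by Sugiyama and Ogawa (2000a), hereafter SO. They first computed the change in variance caused by one more example (their Theorems 1 and 2). From this they deduced their main result, that shifted regular grids are greedy optimal (their Theorem 3). However, their derivation depends on recursions for generalized inverses taken from separate reports (Sugiyama & Ogawa, 1999a, 1999b), and the two stages of the sampling scheme need different optimizations.

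A related line of work asks how best to add vectors of prescribed norms to a given family. This *frame completion* problem was posed by Fickus, Mixon, and Poteet (2011), and solved for added vectors of equal norm, among other cases, by Massey, Ruiz, and Stojanoff (2013). Kleywegt, Milz, Singh, and Xie (2026) studied it as a design problem with prior information. Their Proposition 3.5 shows in particular that orthogonal additions are optimal when the prior information is isotropic and the number of additions does not exceed the dimension. The last two papers describe the added information by its rank and trace, as we shall do. Since they allow general priors and criteria, their proofs use eigenvalue inequalities and majorization.

In this paper, we show that the elementary principle behind the global result also proves the greedy one. We group the new point with the earlier points of the unfinished grid. The finished grids contribute a multiple of the identity, and so they only shift eigenvalues. The resulting inequality is a special case of the completion results above. What we offer is the short route to the theorem of SO, which bypasses their Theorems 1 and 2. We reprove those two theorems as well, by minimizing a quadratic function of one vector.

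Sections 2 and 3 set up the learning problem and the sampling strategy. Sections 4 and 5 state the theorems, numbered as in SO, and Section 6 compares the proofs with earlier ones. The proofs are in the Appendix and assume only basic linear algebra. That of the main theorem, in Appendix C, can be read without Section 4 or Appendices A and B.

## 2 Formulation of the learning problem

This section recalls the setting of SO.

Let $H$ be a Hilbert space of complex functions on $\mathcal D\subset\mathbf R^L$ with reproducing kernel $K$. A target $f\in H$ is observed through

$$y_j=f(x_j)+n_j,\qquad j=1,\dots,m,$$

where the noise vector $n^{(m)}=(n_1,\dots,n_m)^\top$ has mean zero and covariance matrix $Q_m$. The *sampling functions* $\psi_j=K(\cdot,x_j)$ satisfy $f(x_j)=\langle f,\psi_j\rangle$, and the *sampling operator* is $A_mf=(f(x_1),\dots,f(x_m))^\top$.

We write $\mathcal R(\cdot)$, $\mathcal N(\cdot)$, and $(\cdot)^\dagger$ for the range, the null space, and the Moore–Penrose inverse. For a vector $g$, the functional $\langle\cdot,g\rangle$ is denoted by $g^*$, so that $A_m^*A_m=\sum_{j\le m}\psi_j\psi_j^*$. Let $P_m=A_m^\dagger A_m$ be the orthogonal projection onto $\mathcal R(A_m^*)$, which is the span of $\psi_1,\dots,\psi_m$.

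**Definition 1 (Projection learning)** *(Ogawa, 1987) The learning result is $f_m=X(y_1,\dots,y_m)^\top$, where the linear operator $X:\mathbf C^m\to H$ attains*

$$v_m=\min\{\operatorname{tr}(XQ_mX^*) : XA_m=P_m\}.\tag{1}$$

We put $A_0=0$ and $v_0=0$. Since $\operatorname{tr}(XQ_mX^*)=E\|Xn^{(m)}\|^2$, the generalization error is

$$E\|f_m-f\|^2=\|P_mf-f\|^2+v_m .$$

The two terms are the *bias* and the *variance*.

## 3 Two-stage sampling strategy

Suppose that $x_1,\dots,x_m$ have been chosen. A candidate $x_{m+1}$ is judged by the change in variance,

$$J_v=v_{m+1}-v_m .$$

When $H$ has finite dimension $\mu$, the scheme of SO, which builds on Vijayakumar, Sugiyama, and Ogawa (1998), minimizes $J_v$ over the following *admissible* points.

**Stage 1** ($m<\mu$): the points with $\psi_{m+1}\notin\mathcal R(A_m^*)$.

**Stage 2** ($m\ge\mu$): all points of $\mathcal D$.

Each step of Stage 1 raises the rank of $A_m$ by one. The bias is therefore zero from $m=\mu$ onward.

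## 4 Change in variance in arbitrary models

This section states the formulas on which the multi-point-search method of SO is based. Here $H$ may have any dimension, and the covariance matrices may be singular.

Let $q_{m+1}=E(\overline{n_{m+1}}\,n^{(m)})$ and $\sigma_{m+1}=E|n_{m+1}|^2$, and define

$$
\begin{aligned}
U_m&=A_mA_m^*+Q_m, & V_m&=A_m^*U_m^\dagger A_m,\\
s&=A_m\psi_{m+1}+q_{m+1}, & t&=U_m^\dagger s,\\
\alpha&=\|\psi_{m+1}\|^2+\sigma_{m+1}-\langle t,s\rangle, & \tilde\psi&=(I-P_m)\psi_{m+1},\\
\xi&=\psi_{m+1}-A_m^*t, & \tilde\xi&=V_m^\dagger\xi .
\end{aligned}
$$

The reproducing property gives $\tilde\psi(x_{m+1})=\|\tilde\psi\|^2$. As in SO, we assume $\alpha\ne0$.

**Theorem 1** *(SO) The change in variance takes the following values.*

*(a) If $\psi_{m+1}\notin\mathcal R(A_m^*)$, then*

$$J_v=\frac{\alpha+\langle\tilde\xi,\xi\rangle}{\|\tilde\psi\|^2}-1 .$$

*(b) If $\psi_{m+1}\in\mathcal R(A_m^*)$, then*

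$$J_v=-\frac{\|\tilde\xi\|^2}{\alpha+\langle\tilde\xi,\xi\rangle}.$$

Uncorrelated noise calls for fewer auxiliary quantities.

**Theorem 2** *(SO) Let $Q_{m+1}=\operatorname{diag}(\sigma_1,\dots,\sigma_{m+1})$ with every $\sigma_j>0$, and put $h=(A_m^*Q_m^{-1}A_m)^\dagger\psi_{m+1}$.*

*(a) If $\psi_{m+1}\notin\mathcal R(A_m^*)$, then*

$$J_v=\frac{\sigma_{m+1}+\langle h,\psi_{m+1}\rangle}{\|\tilde\psi\|^2}.$$

*(b) If $\psi_{m+1}\in\mathcal R(A_m^*)$, then*

$$J_v=-\frac{\|h\|^2}{\sigma_{m+1}+\langle h,\psi_{m+1}\rangle}.$$

Corollary 1 of SO is the case $Q_{m+1}=\sigma^2I$, in which $h=\sigma^2(A_m^*A_m)^\dagger\psi_{m+1}$.

## 5 Optimal sampling for trigonometric polynomials

We now come to the main theorem, in which the minimizers of $J_v$ are found explicitly.

**Definition 2 (Trigonometric polynomial space)** *Let $N_1,\dots,N_L$ be non-negative integers, and write $x=(x^{(1)},\dots,x^{(L)})$ for a point of $\mathcal D=[-\pi,\pi]^L$. The trigonometric polynomial space of order $(N_1,\dots,N_L)$ is the span of the functions*

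$$\prod_{l=1}^L\exp(ik_lx^{(l)}),\qquad k_l\in\mathbf Z,\quad |k_l|\le N_l,$$

*with inner product $\langle f,g\rangle=(2\pi)^{-L}\int_{\mathcal D}f\bar g\,dx$.*

These functions are orthonormal. Hence the dimension is $\mu=\prod_l(2N_l+1)$, and

$$K(x,z)=\prod_{l=1}^L\ \sum_{k=-N_l}^{N_l}\exp\bigl(ik(x^{(l)}-z^{(l)})\bigr),\qquad K(x,x)=\mu .\tag{2}$$

**Theorem 3** *(SO) Let $H$ be this space, and let $Q_M=\sigma^2I$ with $\sigma^2>0$. For $0\le p\le\lfloor(M-1)/\mu\rfloor$ and $1\le l\le L$, choose any constants $c_p^{(l)}\in[-\pi,\,-\pi+2\pi/(2N_l+1)]$. For $0\le m<M$, define*

$$x_{m+1}^{(l)}=c_p^{(l)}+\frac{2\pi d_l}{2N_l+1},\tag{3}$$

*where*

$$p=\Bigl\lfloor\frac m\mu\Bigr\rfloor,\qquad d_l=\Bigl\lfloor\frac{m}{\prod_{k<l}(2N_k+1)}\Bigr\rfloor\bmod(2N_l+1).$$

*If $x_1,\dots,x_m$ are given by Eq.(3), then the point $x_{m+1}$ given by Eq.(3) is admissible and minimizes $J_v$ among all admissible points. Moreover, the minimizers are exactly the points $x\in\mathcal D$ such that*

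$$K(x,x_j)=0\qquad\text{for all } j \text{ with } p\mu<j\le m.\tag{4}$$

The last assertion is not part of the statement in SO, although it can be read off from their proof.

We call $x_{p\mu+1},\dots,x_{(p+1)\mu}$ the $p$-th *block*. It is a regular grid with base point $(c_p^{(1)},\dots,c_p^{(L)})$. The proof also gives the variance along the sequence: for $1\le r\le\mu$,

$$v_r=\frac{\sigma^2r}{\mu},\qquad v_{p\mu+r}=\frac{\sigma^2}{\mu}\Bigl(\frac{\mu-r}{p}+\frac r{p+1}\Bigr)\quad(p\ge1).$$

For $\mu=7$ and $\sigma^2=1$, this yields $v_{21}=1/3$, matching the value $0.333$ in Section 7.1 of SO.

## 6 Comparison with earlier proofs

SO reach Theorem 3 through Theorem 2, and hence through two imported recursions for a generalized inverse, one for each stage. They then treat $m=0$, $1\le m<\mu$, and $m\ge\mu$ separately. In the last case they invert $A_m^*A_m$, reduce $J_v$ to a rational function, and differentiate it.

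Appendix C shares two preliminary facts with that proof: the variance is a trace, and the sampling functions of a grid are orthogonal. All the remaining steps are replaced by the single inequality (9).

One could also obtain the lower bound from the general theory of completions. In Kleywegt et al. (2026), that theory goes through Weyl's inequalities, a water-filling problem, an exchange argument, and Schur convexity. None of these is needed here, because the eigenvalues of $pI+S$ are those of $S$ increased by $p$.

The inequality (9) also proves more than greedy optimality. It holds for any admissible placement of the $r$ points in the unfinished block. Thus the variance cannot be lowered even by moving all of those points together.

For Theorems 1 and 2, SO take traces in four imported recursions. Updating formulas for general linear models, including singular ones, are also given by Jammalamadaka and Sengupta (1999). Our proof obtains all four expressions from one minimization, Eq.(7). Its ingredients are classical. Lemma 1 is the Gauss–Markov theorem in the form due to Rao (1971). Decorrelating the new observation and then optimizing its coefficient is the usual innovation and gain argument of Kalman filtering (Kalman, 1960; Bucy & Joseph, 1968).

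## 7 Conclusion

We proved the optimal sampling theorem of Sugiyama and Ogawa for all dimensions, orders, shifts, and sample sizes by one inequality between means. We also gave a self-contained derivation of their variance formulas. The proof of the main theorem uses only that $K(x,x)$ is constant and that each block of sampling functions is an orthogonal basis. It therefore applies, after rescaling, to any finite dimensional model with these two properties.

## Appendix

### A Proof of Theorem 1

**Lemma 1** *Let $A:H\to\mathbf C^m$ be bounded, and let $P$ be the orthogonal projection onto $\mathcal R(A^*)$. Let $U$ be a positive semidefinite matrix with $\mathcal R(A)\subset\mathcal R(U)$, and put $V=A^*U^\dagger A$. For a bounded operator $B$ on $H$, the equation $YA=B$ is solvable if and only if $B(I-P)=0$. In that case,*

$$\min_{YA=B}\operatorname{tr}(YUY^*)=\operatorname{tr}(BV^\dagger B^*).$$

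*Proof.* The condition is necessary because $A(I-P)=0$. Suppose that it holds. Since $U^\dagger$ is positive definite on $\mathcal R(A)$, we have $\mathcal N(V)=\mathcal N(A)$ and $V^\dagger V=P$. Hence $Y_0=BV^\dagger A^*U^\dagger$ satisfies $Y_0A=B$ and $UY_0^*=AV^\dagger B^*$. Every solution has the form $Y=Y_0+D$ with $DA=0$. Then $DUY_0^*=0$, so

$$YUY^*=BV^\dagger B^*+DUD^* .$$

The trace is smallest at $D=0$. ■

We write $A,U,V,P,\psi$ for $A_m,U_m,V_m,P_m,\psi_{m+1}$. Let $w_k$ be the minimum in Eq.(1) for $k$ examples, with $U_k$ in place of $Q_k$. The constraint gives $XA_kA_k^*X^*=P_k$, so

$$w_k=v_k+\operatorname{rank}A_k .\tag{5}$$

Since $U\ge AA^*$, we have $\mathcal R(A)\subset\mathcal R(U)$. Lemma 1 with $B=P$ gives $w_m=\operatorname{tr}V^\dagger$.

The matrix

$$U_{m+1}=\begin{pmatrix}U&s\\ s^*&\|\psi\|^2+\sigma_{m+1}\end{pmatrix}$$

is positive semidefinite, so $s\perp\mathcal N(U)$ and $Ut=s$. The definitions of $\alpha$ and $\xi$ therefore say that

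$$U_{m+1}=T\begin{pmatrix}U&0\\0&\alpha\end{pmatrix}T^*,\qquad A_{m+1}=T\begin{pmatrix}A\\ \xi^*\end{pmatrix},\qquad\text{where } T=\begin{pmatrix}I&0\\ t^*&1\end{pmatrix}.\tag{6}$$

In particular $\alpha\ge0$, and so $\alpha>0$.

As $T$ is invertible, we may parametrize $X:\mathbf C^{m+1}\to H$ by $XT=(Y\ \ g)$, with arbitrary $Y:\mathbf C^m\to H$ and $g\in H$. Then $w_{m+1}$ is the minimum of

$$\operatorname{tr}(YUY^*)+\alpha\|g\|^2\qquad\text{subject to}\qquad YA=P_{m+1}-g\xi^* .$$

For fixed $g$, apply Lemma 1 with $B=P_{m+1}-g\xi^*$. Since $(I-P)\xi=\tilde\psi$, the solvability condition is $g\tilde\psi^*=P_{m+1}-P$. Since $P_{m+1}V^\dagger=V^\dagger$,

$$\operatorname{tr}(BV^\dagger B^*)=w_m-2\operatorname{Re}\langle\tilde\xi,g\rangle+\langle\tilde\xi,\xi\rangle\|g\|^2 .$$

With $\gamma=\alpha+\langle\tilde\xi,\xi\rangle>0$, we obtain

$$w_{m+1}-w_m=\min\bigl\{\gamma\|g\|^2-2\operatorname{Re}\langle\tilde\xi,g\rangle \;:\; g\tilde\psi^*=P_{m+1}-P\bigr\}.\tag{7}$$

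In case (a), $P_{m+1}-P=\tilde\psi\tilde\psi^*/\|\tilde\psi\|^2$, which forces $g=\tilde\psi/\|\tilde\psi\|^2$. This vector is orthogonal to $\tilde\xi\in\mathcal R(A^*)$, so the value is $\gamma/\|\tilde\psi\|^2$.

In case (b), both sides of the constraint vanish and $g$ is free. The minimum is $-\|\tilde\xi\|^2/\gamma$, attained at $g=\tilde\xi/\gamma$.

The rank rises by one in case (a) and is unchanged in case (b), so Eq.(5) completes the proof. ■

### B Proof of Theorem 2

We follow Appendix A with $Q_k$ in place of $U_k$, so that $w_k=v_k$. Lemma 1 applies because $Q_m$ is invertible, and now $V=A_m^*Q_m^{-1}A_m$. Eq.(6) holds with $T=I$, $\alpha=\sigma_{m+1}$, and $\xi=\psi_{m+1}$, whence $\tilde\xi=h$. The two values of Eq.(7) are the asserted formulas. ■

### C Proof of Theorem 3

*The variance.* The constraint $XA_k=A_k^\dagger A_k$ forces $X=A_k^\dagger$ on $\mathcal R(A_k)$. It leaves $X$ free on $\mathcal R(A_k)^\perp$, where $A_k^\dagger$ vanishes. Hence $X=A_k^\dagger$ minimizes $\sigma^2\operatorname{tr}(XX^*)$, and

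$$v_k=\sigma^2\operatorname{tr}\bigl((A_k^*A_k)^\dagger\bigr).\tag{8}$$

*The blocks.* By Eq.(2), $u_j=\psi_j/\sqrt\mu$ is a unit vector wherever $x_j$ lies. The numbers $d_1,\dots,d_L$ in Eq.(3) are the mixed-radix digits of $m\bmod\mu$. Two points of one block therefore differ in some coordinate $l$ by $2\pi d/(2N_l+1)$, where $d$ is an integer with $0<|d|\le2N_l$. The $l$-th factor in Eq.(2) is then a sum of $2N_l+1$ consecutive powers of a $(2N_l+1)$-th root of unity other than $1$, so it vanishes. Thus the $u_j$ of a block are orthonormal, and $\sum u_ju_j^*=I$ over each finished block.

*The inequality.* Write $m+1=p\mu+r$ with $1\le r\le\mu$. Let $x_1,\dots,x_m$ follow Eq.(3), and let $x_{m+1}$ be any admissible point. Then

$$A_{m+1}^*A_{m+1}=\mu(pI+S),\qquad S=\sum_{j=p\mu+1}^{p\mu+r}u_ju_j^* .$$

Let $G$ be the Gram matrix of these $r$ unit vectors. Its eigenvalues $\lambda_1,\dots,\lambda_r\ge0$ have sum $r$, and together with $\mu-r$ zeros they are the eigenvalues of $S$. Every $p+\lambda_i$ is positive, since for $p=0$ admissibility makes the vectors linearly independent.

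Put $C=(\mu-r)/p$ if $p\ge1$, and $C=0$ if $p=0$. By Eq.(8) and the inequality between the arithmetic and harmonic means,

$$\frac{\mu}{\sigma^2}\,v_{m+1}=C+\sum_{i=1}^r\frac1{p+\lambda_i}\ \ge\ C+\frac r{p+1}.\tag{9}$$

Equality holds exactly when every $\lambda_i$ is $1$, that is, when $G=I$. Since the first $r-1$ vectors are already orthonormal, this is condition (4). Every point satisfying (4) is admissible, and the point given by Eq.(3) satisfies it. Neither $v_m$ nor the right-hand side of Eq.(9) depends on $x_{m+1}$, so the points satisfying (4) are exactly the minimizers of $J_v$. ■
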